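# Competing Bandits in Large Time Varying Matching Markets: The Price of Tracking a Stable Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how closely a platform can follow the stable matchings of a large market when the players' preferences are unknown, changing, and observed through bandit feedback. In worst-case markets, tracking is impossible with only two changes per round in the whole market. We determine the optimal rate for the uniformly random market with $N$ players and $N$ arms, where an oblivious adversary decides which mean rewards are redrawn and when. Suppose that on average a fraction $\lambda\ge 1/T$ of the means changes in each of $T$ rounds, and that the noise level is $\sigma\le1$. The best achievable fraction of players on which the platform differs from the nearest stable matching is
$$\widetilde\Theta\big(\lambda^{1/3}+\sigma^{1/2}\lambda^{1/4}\big),$$
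whenever this rate exceeds a constant multiple of $\sqrt{\log N/N}$. The rate involves no preference gap, and the hidden factors are powers of $\log N$. It is polynomially worse than the single-agent rate $\lambda^{1/2}$. The upper bound rests on an error bound that holds simultaneously for all almost stable matchings of a random market.

## 1 INTRODUCTION

Platforms such as online labor exchanges repeatedly assign many participants to one another, and a basic requirement on the assignment is stability (Gale and Shapley, 1962). In the competing bandits model of Liu et al. (2020), the players learn their preferences over the arms from the rewards of their own matches.

Muthirayan et al. (2023) allowed these preferences to vary with time. They obtained player-pessimal regret $\widetilde O(\sqrt{L_TT}(1+\Delta^{-2}))$, where $L_T$ counts the changes of all mean rewards and $\Delta$ is the smallest preference gap. This dependence on $L_T$ and $T$ is that of a single agent, which suggests that competition adds little to the cost of non-stationarity.

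That conclusion concerns a market of fixed size. In a large market $L_T$ is a sum over $N^2$ pairs, and the bound is void even if each mean changes only once in $N^2$ rounds.

For worst-case preferences the obstacle is real. Let every arm rank the players in the order $p_1,\dots,p_N$. Let $p_i$ rank $a_i$ first and $a_{i+1}$ second, with indices modulo $N$. If $p_1$ exchanges its top two arms, every player's stable partner changes. Making this exchange at random in each round costs at most $2T$ changes and leaves any platform wrong about half of the players on average. The question is therefore how much a *typical* large market amplifies the changes of its participants.

**Contribution:** We answer this question, up to logarithmic factors, for the classical uniformly random market. Let $L\ge N^2$ be a known bound on $L_T$, and put $\lambda=L/(N^2T)$.

1. We give a polynomial-time algorithm whose matching differs from a stable matching on an average fraction $\widetilde O(\lambda^{1/3}+\sigma^{1/2}\lambda^{1/4}+N^{-1/2})$ of the players. It tolerates $N^2/\mathrm{polylog}\,N$ changes in every round.
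2. We prove that both exponents are optimal. The cube root is the cost of exploration and is present without noise. The fourth root is the cost of near ties and is present under full information. Thus *in a large market, competition changes the exponent of non-stationary learning*.
3. We show that every matching that becomes stable after deleting $k$ pairs is within distance $O(\sqrt{(k+1)N\log N})$ of a stable matching, up to the players it places outside their stable range. The matching may depend on the market in any way, so the result applies to adaptive algorithms.

## 2 RELATED WORKS

**Time Varying Multi-armed Bandits.** A single agent with $K$ arms and $L$ changes can achieve regret $\widetilde O(\sqrt{KLT})$ without knowing $L$ (Auer et al., 2019). Garivier and Moulines (2011) proved lower bounds by hiding a change in a rarely played arm. Our cube-root bound uses the same idea. The additional difficulty is to show that the market amplifies hidden changes however the platform directs its exploration. Our nested restart schedule resembles that of Luby et al. (1993).

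**Learning in Two-sided Matching Markets.** For fixed preferences, see Liu et al. (2020), Kong and Li (2023), and Basu (2025), who counts unstable rounds. The closest work to ours is Muthirayan et al. (2023), whose feedback model and variation measure we use. Ghosh et al. (2022) treat drifting preferences under serial dictatorship. Parikh et al. (2024) and Lin et al. (2026) treat preferences driven by contexts. Chen et al. (2026) count the rounds in which a decentralized protocol misses the optimal stable matching under arrivals and departures. Kanade et al. (2016) maintain few blocking pairs under random adjacent swaps, using direct queries. To our knowledge, none of these works determines the distance to the stable matchings that is achievable when $L_T\gg T$.

**Random Matching Markets.** Our estimates descend from Knuth's (1976) integral for the probability of stability, developed by Pittel (1989, 1992) and, for pairs of stable matchings, by Lennon and Pittel (2009). Ashlagi et al. (2023) use the same notion of almost stability as we do, together with a union bound over submarkets. They describe the distribution of welfare in such matchings, whereas we need the identities of the partners. Boehmer et al. (2021) and Rudov (2024) study other forms of fragility of stable matchings.

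## 3 PROBLEM FORMULATION

There are players $p_1,\dots,p_N$ and arms $a_1,\dots,a_N$. Arm $a_j$ has a fixed, known utility $\pi_j(i)$ for $p_i$. In round $t$, player $p_i$ has an unknown mean reward $\mu_{i,t}(j)$ for $a_j$.

Throughout, $c$ and $C$ are positive absolute constants, $N$ exceeds an absolute constant, and $\widetilde O$ hides a power of $\log N$.

### 3.1 Preliminaries on Matching Markets

A matching $m$ is a bijection from players to arms. We call a player–arm pair an *edge*.

**Definition 1 (Stability).** An edge *blocks* $m$ if its two members prefer each other to their partners. A matching is *stable* if no edge blocks it. It is *$k$-almost stable* if no blocking edge remains after the members of at most $k$ of its pairs leave the market.

Let $\mathcal S$ be the set of stable matchings. It contains a player-optimal matching $\overline m$ and a player-pessimal matching $\underline m$. These are computed by Deferred Acceptance (DA) with the players and the arms proposing, respectively.

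**Definition 2 (Distance).** Let $\nu(m,m')$ be the number of players who strictly prefer $m$ to $m'$. Let $\operatorname{dist}(m,m')$ be the number of players whose partners differ. Put
$$\operatorname{dist}(m,\mathcal S)=\min_{m'\in\mathcal S}\operatorname{dist}(m,m'),\qquad \operatorname{out}(m)=\nu(m,\overline m)+\nu(\underline m,m).$$

Thus $\operatorname{out}(m)$ counts the players placed above their best stable partner or below their worst.

### 3.2 Learning in Large Time Varying Matching Markets

In each round $t\le T$ the platform chooses a matching $m_t$. It observes, for each $i$, the mean $\mu_{i,t}(m_t(i))$ plus independent $\mathcal N(0,\sigma^2)$ noise. The level $\sigma\in[0,1]$ is known.

**Assumption 1.**

- (i) Before the market is drawn, an adversary fixes a *schedule* of at most $L$ triples $(i,j,t)$ with $t\ge2$. The platform knows $L$ but not the schedule, and $N^2\le L\le N^2T$.
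- (ii) All $\pi_j(i)$ and $\mu_{i,1}(j)$ are independent and uniform on $[0,1]$. If $(i,j,t)$ is scheduled, $\mu_{i,t}(j)$ is a fresh uniform draw. Otherwise it equals $\mu_{i,t-1}(j)$.

The size of the schedule is almost surely the variation $L_T$ of Muthirayan et al. (2023). Changes may be bursty or concentrated on a few participants, and no gap is assumed. In each single round the market is *uniform*, meaning that all utilities are independent and uniform on $[0,1]$.

Let $\mathcal S_t$ be the set of stable matchings in round $t$. We measure performance by the *tracking regret*
$$D_T=\frac1N\,\mathbb E\sum_{t=1}^T\operatorname{dist}(m_t,\mathcal S_t).$$

This metric accounts for both sides: if a pair of $m_t$ is absent from a stable matching, at least one of its members is strictly worse off than in that matching. It also controls the pessimal regret
$$R_T^i=\mathbb E\sum_t\big[\mu_{i,t}(\underline m_t(i))-\mu_{i,t}(m_t(i))\big].$$
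A player matched to a stable partner contributes a nonpositive term, so $\frac1N\sum_iR^i_T\le D_T$. Pessimal regret can be negative, and our lower bound concerns $D_T$ only.

## 4 ALGORITHM AND RESULTS

The platform faces three difficulties. It sees only $N$ of the $N^2$ means per round, close arms take many samples to separate, and one wrong report can displace many players. We address them with shortlists, restarts on several time scales, and an early stop of DA.

### 4.1 Algorithmic Description

**Shortlists.** Put $h=\log^4N/N$, $d=\lceil2\log^4N\rceil$, and
$$E=\{(i,j):\pi_j(i)\ge1-h\}.$$
A player's neighbors in $E$ form its *shortlist*. With probability $1-O(N^{-2})$ all degrees in $E$ are at most $d$. If this fails, the platform plays arbitrarily. Otherwise König's theorem splits $E$ into partial matchings $E_1,\dots,E_d$. The rounds are grouped into *sweeps* of $d$ rounds, numbered from $0$.

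**Tests.** Given an integer period $1\le H\le N$, let $l^*$ be the largest integer with $2^{l^*}\le\min\{N,H/\sigma^2\}$. Put
$$n_l=\max\{1,\lceil12\sigma^24^l\log N\rceil\}.$$
At each sweep $s$ divisible by $H$, every player opens a *test* with no data. A player with an open test samples each shortlisted arm once per sweep. Overlapping tests share these samples.

The test has a *checkpoint* $l$ for each $0\le l\le l^*$ such that $2^lH$ divides $s$. Checkpoint $l$ is examined after $n_l$ sweeps. It *succeeds* if the empirical means are pairwise more than $2\cdot2^{-l}$ apart. The test closes at its first success, returning the empirical ranking, or after its last checkpoint.

**Stopped DA.** Players propose one at a time, in any order, down their reported shortlists. Each arm holds its best proposer. Put $Y_j=1-\pi_j(i)$ if $a_j$ holds $p_i$, and $Y_j=h$ if it holds nobody. Stop as soon as $\sum_jY_j\le2\log^2N$, or when no proposal remains. Match the remaining participants arbitrarily.

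> **Algorithm 1: Multiscale Restart Competing Bandits**
>
> **Input:** period $H$. In each round $t$:
>
> 1. Each player reports the ranking from its most recently opened test among those that have succeeded. If there is none, it reports any ranking.
> 2. The platform computes $\tilde m_t$ by stopped DA.
> 3. If $t$ is the $r$th round of its sweep, each player with an open test moves to its arm in $E_r$, if it has one. Displaced players take the vacated arms. The result is $m_t$.
> 4. The players update their tests.

### 4.2 Regret Result

Write
$$\lambda=\frac{L}{N^2T},\qquad \rho(\lambda)=\lambda^{1/3}+\sigma^{1/2}\lambda^{1/4}.$$

**Theorem 1.** *Suppose Assumption 1 holds. Let $\lambda_+=\max\{\lambda,N^{-2}\}$ and $H=\lceil\max\{\lambda_+^{-1/3},\sigma\lambda_+^{-1/2}\}\rceil$. For every schedule, Algorithm 1 satisfies*
$$D_T=\widetilde O\big((\rho(\lambda)+N^{-1/2})\,T\big).$$

**Theorem 2.** *Suppose Assumption 1 holds and $\rho(\lambda)\ge C\sqrt{\log N/N}$. For every algorithm there is a schedule with*
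$$D_T\ge c\,\rho(\lambda)\,T.$$

We make three comments. First, for unit noise the theorems match whenever $L\ge\max\{N^2,CT\log^2N\}$, which is essentially the range where a $\sqrt{L_TT}$ bound is void. There the optimal tracking regret is $\widetilde\Theta(L^{1/4}T^{3/4}/\sqrt N)$. Second, reducing the noise helps only until $\sigma\approx\lambda^{1/6}$, after which exploration is the bottleneck. Third, we have not optimized the constants or the logarithms, and both are large.

The main structural ingredient is the following error bound.

**Theorem 3.** *In a uniform market, with probability $1-O(N^{-2})$, for every $k\ge0$ every $k$-almost stable matching $m$ satisfies*
$$\operatorname{out}(m)\le\operatorname{dist}(m,\mathcal S)\le\operatorname{out}(m)+C\sqrt{(k+1)N\log N}.$$

Stopping DA early keeps $\operatorname{out}(m)$ small. Call a report *wrong* if it differs from the player's current true ranking of its shortlist.

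**Lemma 1.** *In a uniform market, with probability $1-O(N^{-2})$, the following holds for all reports simultaneously. If $k$ reports are wrong, the output $\tilde m$ of stopped DA is $2k$-almost stable, and $\operatorname{dist}(\tilde m,\mathcal S)=\widetilde O(\sqrt{(k+1)N})$.*

**Lemma 2.** *Let $k_t$ count the wrong reports and $q_t$ the players with an open test in round $t$. For every $1\le H\le N$,*
$$\frac{\mathbb E\sum_tk_t}{NT}=\widetilde O\Big(\lambda H+\frac{\sigma^2}H+\frac1N\Big),\qquad \frac{\mathbb E\sum_tq_t}{NT}=\widetilde O\Big(\lambda H+\frac1H\Big).$$

The appendix proves these lemmas and Theorems 2 and 3.

**Proof of Theorem 1.** Step 3 of the algorithm changes at most $2q_t$ partners. Apply Lemma 1 in each round, and then Jensen's inequality and Lemma 2:
$$\frac{D_T}T=\widetilde O\left(\frac1H+\lambda H+\sqrt{\lambda H+\frac{\sigma^2}{H}+\frac1N}\right).$$
Our choice of $H$ gives $H\le N$ and
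$$\frac1H\le\lambda_+^{1/3},\qquad \frac{\sigma^2}H\le\sigma\lambda_+^{1/2},\qquad \lambda H\le2\big(\lambda_+^{2/3}+\sigma\lambda_+^{1/2}\big).$$
Finally, $\rho(\lambda_+)\le\rho(\lambda)+2N^{-1/2}$. ∎

**Remark (Relation to Muthirayan et al., 2023).** The matching $m_t$ is $(2k_t+2q_t)$-almost stable on the event of Lemma 1. With $H=\lceil\lambda_+^{-1/2}\rceil$, it therefore becomes stable after deleting an average fraction $\widetilde O(\sqrt\lambda+1/N)$ of its pairs. So the single-agent rate does extend to large markets for approximate stability. Theorem 2 shows that it does not extend to proximity to a stable matching.

## 5 EXTENSION TO AN UNKNOWN RATE OF CHANGE

When changes arrive at a steady rate, the size of the market makes that rate easy to estimate.

**Corollary 1.** *Suppose each mean is redrawn independently in each round with an unknown probability $\lambda\ge1/T$. There is an algorithm that uses neither $\lambda$ nor $T$, for which $D_T$ and every individual regret $R_T^i$ are at most $\widetilde O((\rho(\lambda)+N^{-1/2})T)$.*

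**Proof.** Relabel the players at random. In rounds $2^r$, $r=0,1,\dots$, match $p_i$ to $a_i$, and call the reward $Z_{i,r}$. For $r\ge1$ compute
$$\hat c_r=\frac{12}N\sum_i\big(Z_{i,0}-\tfrac12\big)\big(Z_{i,r}-\tfrac12\big),$$
and start Algorithm 1 afresh, tuned for $\lambda_r=\min\{1,6\cdot2^{-r}\}$. At the first $r$ with $\hat c_r\le1/2$ or $2^r\ge N^2$, let that run continue to the end.

The mean of $\hat c_r$ is $(1-\lambda)^{2^r-1}$ and its variance is $O(1/N)$. So all estimates are accurate to $1/4$, except with probability $O(\log N/N)$. On this event every non-final $r$ has $\lambda2^r\le3$, so every run has $\lambda_r\ge\lambda$. The final run also has $\lambda_r\le24\lambda_+$.

The proof of Lemma 2 uses only the expected size of the schedule, so Theorem 1 applies to the run with any fixed such $r$. A non-final run costs $\widetilde O(2^r(\rho(2^{-r})+N^{-1/2}))$, and $2^r\rho(2^{-r})\le T\rho(1/T)\le T\rho(\lambda)$. A final run costs $\widetilde O((\rho(\lambda)+N^{-1/2})T)$. Summing over the $O(\log N)$ possible values of $r$ bounds $D_T$. By symmetry, each $R^i_T$ equals the average over the players. ∎

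## 6 CONCLUSIONS AND FUTURE WORK

The stable matchings of a large random market can be tracked under almost $N^2$ changes per round and without a preference gap. The optimal error is $\lambda^{1/3}+\sigma^{1/2}\lambda^{1/4}$ up to logarithms, compared with $\lambda^{1/2}$ for a single agent.

Our proofs use a balanced market with independent uniform utilities and a central platform. The rates under correlated preferences and under decentralized play remain open. So does adaptation to an unknown $L$ for adversarial schedules.

## APPENDIX A: PROOF OF MAIN RESULTS

### A.1 Notation and counting tools

We index players by $i$ and arms by $j$. We use the costs $x_{ij}=1-\mu_i(j)$ and $y_{ij}=1-\pi_j(i)$, so smaller is better. For a matching $m$ put
$$X_i=x_{i,m(i)},\qquad Y_j=y_{m^{-1}(j),j},\qquad U=\sum_iX_i,\qquad V=\sum_jY_j.$$
Primes refer to a second matching $m'$. Put $v=\sum_j\min(Y_j,Y_j')$ and $\bar V=\sum_j\max(Y_j,Y_j')$.

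Let $\mathcal G$ be the event that all $y_{ij}$, and all $|y_{ij}-y_{i'j}|$ with $i\ne i'$, are at least $N^{-6}$. It fails with probability $O(N^{-3})$. All expected counts below are restricted to $\mathcal G$.

**Integration.** Suppose variables in $[N^{-6},1]$ form at most three groups, with sizes $1\le q_r\le N$ and sums $z_r$. For $f\ge0$,
$$\int f(z)\le N^{O(1)}\sup_z f(z)\prod_r\frac{z_r^{q_r}}{q_r!}.\tag{1}$$
Indeed, the sum of a group has density at most $z^{q-1}/(q-1)!=(q/z)\,z^q/q!$, and $\int_{N^{-6}}^Ndz/z=7\log N$.

**Rows.** Fix $m$ and $m'$, and condition on the arms' costs on their edges. The remaining costs with first index $i$ form *row* $i$, and the rows are independent.

An edge $(i,j)$ outside both matchings blocks neither only if $(x_{ij},y_{ij})$ avoids
$$[0,X_i)\times[0,Y_j)\ \cup\ [0,X_i')\times[0,Y_j').$$
Sum the areas of these sets over $j$ and use $1-z\le e^{-z}$. Given $X_i=X$ and $X'_i=X'$, the row contains no such blocking edge with probability at most $e^{-\Psi}$, where
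$$\Psi=\bar V\min(X,X')+V(X-X')_++V'(X'-X)_+.\tag{2}$$
Integrating $e^{-\Psi}$ gives the *row weights*
$$\frac1{\bar V}\ \text{ on }X=X',\qquad\frac1{\bar VV}\ \text{ on }X'<X,\qquad\frac1{\bar VV'}\ \text{ on }X<X'.\tag{3}$$

Strictly, the sums in row $i$ omit the arms $m(i)$ and $m'(i)$. This costs only a factor $N^{O(1)}$ over all rows, for the following reason. Let $W$ be one of $V,V',v,\bar V$, and let $W^{(i)}$ be the reduced sum. Then $\sum_i(W-W^{(i)})\le2W$. Hence at most $200$ rows have $W^{(i)}<0.99W$, and the product of $W/W^{(i)}$ over the other rows is at most $e^3$. Call a row *exceptional* if $W^{(i)}<0.99W$ for one of the four sums. For these $O(1)$ rows we use a trivial constant bound, which is at most $N^{O(1)}$ times any row weight used below. From now on we write row weights with the full sums.

**Signs.** A participant is *changed* if its two partners differ. Give sign $+$ to a changed player with $X_i'<X_i$ and to a changed arm with $Y_j<Y_j'$. Give sign $-$ to the other changed participants.

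Direct the edges of $m'\setminus m$ from player to arm, and those of $m\setminus m'$ from arm to player. They form directed cycles. Call an edge from $+$ to $-$ a *source*. A source in either matching blocks the other one.

We also use the identity $\sum_\tau2^{\operatorname{cycles}(\tau)}=(n+1)!$, where $\tau$ ranges over the permutations of $n$ elements.

### A.2 Proof of Theorem 3

We use two classical facts.

- There is a chain of stable matchings from $\overline m$ to $\underline m$ in which each step is a *rotation* (Gusfield and Irving, 1989, Section 2.5). A rotation is a cyclic list of players, each of whom moves to the current partner of the next. That arm is the player's best arm below its current partner among those that prefer it to their current partners.
- In a uniform market, the number of proposals in DA is stochastically dominated by the time to collect $N$ coupons (Wilson, 1972).

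Estimates like those in the next lemma go back to Pittel (1989, 1992). We prove the forms that we need.

**Lemma 3.** *In a uniform market, with probability $1-O(N^{-2})$:*

- *(a) $|\mathcal S|\le N^{C}$, and every rotation has at most $C\sqrt{N\log N}$ players;*
- *(b) every stable matching has $V\ge\frac12\log N$ and $UV\le4N$;*
- *(c) $V(\underline m)\le46\log N$ and $U(\overline m)\le46\log N$.*

**Proof.** (a) For a single matching each row has weight $1/V$. By (1), the matching is stable with probability at most $N^{O(1)}/N!$. Markov's inequality bounds $|\mathcal S|$.

Now also fix a cyclic list of $n$ players. A listed player moving to arm $j$ has row weight
$$Y_j\int_{X<X'}e^{-VX'}\,dX\,dX'\le Y_j/V^2.$$
Weighted by these $n$ factors $Y_j$, the density of $V$ is at most $V^{N+n-1}/(N+n-1)!$. There are at most $N!\cdot N!/(N-n)!$ choices of matching and list. So the expected number of rotations of length $n$ is at most
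$$N^{O(1)}\frac{N!^2}{(N-n)!\,(N+n)!}\le N^{O(1)}e^{-n^2/(2N)}.$$
Sum over $n>C\sqrt{N\log N}$.

(b) Since $X_i\le1$, the row weight improves to $(1-e^{-V})/V$. The expected number of stable matchings with $V<\frac12\log N$ is therefore at most $N^{O(1)}e^{-\sqrt N}$.

For larger $V$ no row is exceptional. Use $\mathbb 1\{UV>4N\}\le e^{-2N}\prod_ie^{VX_i/2}$. Row $i$ then has weight at most $1/(V/2-Y_{m(i)})$, and the product of these weights is $O((2/V)^N)$. The expected count is at most $N^{O(1)}(2/e^2)^N$.

(c) With probability $1-O(N^{-2})$, the proposers' ranks in DA sum to at most $3N\log N$. By Chernoff's bound, with the same probability, every participant's $r$th smallest cost is at most $(2r+40\log N)/N$ for all $r$. Summing over the proposers gives both claims. ∎

**Lemma 4.** *In a uniform market, with probability $1-O(N^{-2})$, for every $k$, every $k$-almost stable $m$ and every stable $m'$,*
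$$\nu(m,m')\,\nu(m',m)\le C(k+1)N\log N.$$

**Proof.** We may assume $k<N$. Delete exactly $k$ pairs of $m$, leaving a partial matching $m_0$ on players $I$ and arms $J$ with no blocking edge in $I\times J$. Put $M=N-k$.

Let $a$ and $b$ count the players of $I$ with signs $+$ and $-$. Let $a'$ and $b'$ be the corresponding counts for $J$. Then $a+b=a'+b'=:n$. The deleted players change the product in the lemma by at most $2kN$. So it suffices to bound $ab$, and we may assume $a,b>k$.

There is no source in $I\times J$. Hence the $m_0$-partner of a $-$ player is a $-$ arm, and the $m'$-partner of a $+$ player is a $+$ arm or lies outside $J$. This gives $b\le b'$ and $a\le a'+k$. Therefore
$$0\le a-a'=b'-b\le k.\tag{4}$$

*Counting.* The changed participants in $I\cup J$ form directed cycles and at most $k$ directed paths. The sign is constant on each cycle and switches at most once on each path.

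There are $\binom Nk^2M!$ choices of $m_0$ and $\binom Mn$ choices of the changed players. The rest of $m'$ is a bijection on $n+k$ players, and the sum of $2^{\text{cycles}}$ over these bijections is at most $(n+k+1)!$. So the number of triples $(m_0,m',\text{signs})$ is at most
$$\binom Nk^2M!\binom Mn(n+k+1)!\,(2N+1)^k\le N^{O(k+1)}\frac{M!^2}{(M-n)!}.\tag{5}$$

*Probability.* Take all sums over $J$. Let $A$ be the sum of $Y_j'-Y_j$ over the $+$ arms, and let $B$ be the sum of $Y_j-Y_j'$ over the $-$ arms. Then
$$V=v+B,\qquad V'=v+A,\qquad\bar V=v+A+B.$$
Apply (3) to the rows of $I$. Then apply (1) to the $M$ minima and the two groups of differences. A given triple occurs with probability at most
$$N^{O(1)}\sup\frac{v^MA^{a'}B^{b'}}{M!\,a'!\,b'!\ \bar V^MV^aV'^{\,b}}.$$
By (4), replacing $a',b'$ by $a,b$ costs a factor $N^{O(k)}$. Multiplying by (5), the expected number of triples with given $k,a,b$ is at most $N^{O(k+1)}\sup\Pi$, where
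$$\Pi=\frac{M!}{(M-n)!\,a!\,b!}\,z_0^{M-n}z_1^az_2^b,\qquad z_0=\frac v{\bar V},\quad z_1=\frac{vA}{\bar VV},\quad z_2=\frac{vB}{\bar VV'}.$$

The three weights sum to less than one:
$$1-z_0-z_1-z_2=\frac{AB}{\bar VV}+\frac{AB}{\bar VV'}\ge2z_1z_2.$$
If $z_1\ge a/(8M)$ and $z_2\ge b/(8M)$, the multinomial theorem gives
$$\Pi\le(1-2z_1z_2)^M\le e^{-ab/(32N)}.$$
If $z_1<a/(8M)$, then $\Pi\le\binom Maz_1^a\le(e/8)^a\le e^{-ab/N}$. The case $z_2<b/(8M)$ is symmetric.

The expected count is thus at most $N^{O(k+1)}e^{-ab/(32N)}$. Sum over all $k,a,b$ with $ab>C(k+1)N\log N$. ∎

**Proof of Theorem 3.** A player counted by $\operatorname{out}(m)$ is not matched to a stable partner. This gives the lower bound.

Let $R=C\sqrt{(k+1)N\log N}$, with $C$ large. By Lemmas 3 and 4, every rotation has at most $R$ players, and
$$\min\{\nu(m,m'),\nu(m',m)\}\le R\quad\text{for all }m'\in\mathcal S.\tag{6}$$
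If $\nu(\overline m,m)\le R$, then $\operatorname{dist}(m,\overline m)\le R+\operatorname{out}(m)$. If $\nu(\underline m,m)>R$, then (6) gives $\operatorname{dist}(m,\underline m)\le R+\operatorname{out}(m)$.

Otherwise the chain from $\overline m$ to $\underline m$ has consecutive members $m',m''$ with $\nu(m',m)>R\ge\nu(m'',m)$. They differ by one rotation, so $\nu(m',m)\le2R$. By (6), $\nu(m,m')\le R$. Hence $\operatorname{dist}(m,m')\le3R$. ∎

### A.3 Proof of Lemma 1

Let $\hat m$ be the partial matching held when DA stops, and let it have $M=N-u$ pairs. Here $Y_j=h$ for an unmatched arm. Thus $V=V_0+uh$, where $V_0$ is the sum over the matched arms. One proposal lowers $V$ by at most $h$, so $V\ge\log^2N$.

If $y_{ij}<Y_j$, then $j$ is on the shortlist of $i$ and has received no proposal from $i$. This has two consequences:

- (P1) A matched player with a correct report has no arm $j$ with $x_{ij}<X_i$ and $y_{ij}<Y_j$.
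- (P2) If $V>2\log^2N$, then every unmatched player has exhausted its shortlist, so $y_{ij}\ge Y_j$ for all $j$.

*Few players are unmatched.* We count partial matchings that satisfy (P2), and satisfy (P1) for all but $k$ matched players. These conditions do not mention the reports. There are at most $\binom Nu^2M!\,(N+1)^k$ choices of the matching and the exempt players.

A row subject to (P1) has weight $1/V$, and an exempt row has weight $1\le N/V$. By (1), the matched rows contribute at most
$$N^{k+O(1)}\sup\,(V_0/V)^M/M!.$$
If $V>2\log^2N$, each unmatched row contributes a further factor $e^{-V}$. If $V\le2\log^2N$, then $uh\le V$ forces $M\ge N/2$, and
$$(V_0/V)^M\le e^{-uhM/V}\le e^{-u\log^2N/4}.$$
In both cases the expected count is at most $N^{2u+3k+O(1)}e^{-u\log^2N/4}$. Summing over $u>k\ge0$ shows that, with probability $1-O(N^{-2})$, we always have $u\le k$.

Delete from $\tilde m$ the $u$ added pairs and the pairs of players with wrong reports. By (P1) no blocking edge remains, so $\tilde m$ is $2k$-almost stable.

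*Few players are outside their stable range.* Take $R$ as in (6), with $2k$ in place of $k$. Then $k\le R$. If $R\ge N/(8\log^2N)$, the lemma follows from $\operatorname{dist}\le N$. Assume the contrary.

By Lemma 3(c), at least $N/2$ players have cost at most $92\log N/N$ in $\overline m$. The number of edges of $E$ with so small an $x$-cost is binomial with mean $92\log^5N$, so it is at most $N/8$ with probability $1-O(N^{-2})$. Hence
$$\nu(\overline m,\tilde m)\ge3N/8-k>R.$$

Lemma 3(c) also gives $\sum_j(Y_j-Y_j(\underline m))\ge\frac12\log^2N$. Each term is at most $h$, so at least $N/(2\log^2N)$ arms have $Y_j(\underline m)<Y_j$. By (P1), the $\underline m$-partner of such an arm prefers $\tilde m$, unless it is unmatched in $\hat m$ or has a wrong report. Hence
$$\nu(\tilde m,\underline m)\ge N/(2\log^2N)-2k>R.$$

Now (6) gives $\operatorname{out}(\tilde m)\le2R$, and Theorem 3 completes the proof. ∎

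### A.4 Proof of Lemma 2

Condition on $y$, with all degrees in $E$ at most $d$. The complementary event contributes $O(N^{-2})$ to both averages. Fix a player $i$, and let $L_i$ be the number of scheduled redraws on its shortlist. The definition of $l^*$ gives
$$n_l2^{-l}=\widetilde O(\min\{2^l,H\})\qquad(0\le l\le l^*).\tag{7}$$
Draw the noise for all edges and rounds in advance. The empirical means of every checkpoint are then defined, whether or not it is reached.

*Wrong reports.* Fix $t$, and let $g$ be the smallest gap between the player's current shortlisted means. Then $\mathbb P(g\le z)\le d^2z$. Let $l$ be the least level with $g>4\cdot2^{-l}$. Each value of $l$ has probability at most $8d^22^{-l}$, and $l>l^*$ has probability $\widetilde O(\sigma^2/H+1/N)$.

For $l\le l^*$ put $W_l=d(2^lH+n_l)$, which is $\widetilde O(2^lH)$ by (7). Suppose that $t>W_l$ and that the shortlisted means are constant on $[t-W_l,t]$. This excludes a fixed set of at most $(L_i+1)W_l$ rounds.

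A noise average at a checkpoint $l'$ exceeds $2^{-l'}$ in absolute value with probability at most $2N^{-6}$. The tests opened in the window involve $\widetilde O(N^2)$ such averages. So all of them are within tolerance, except with probability $\widetilde O(N^{-4})$.

In that case every test that opens and succeeds in the window returns the true ranking. Some test with checkpoint $l$ opens and closes in the window before round $t$, and it succeeds because $g>4\cdot2^{-l}$. The report in round $t$ is therefore correct.

Summing over $t$ and $l$, the expected number of rounds with a wrong report is
$$\widetilde O\big((L_i+1)H+T\sigma^2/H+T/N\big).$$

*Testing time.* The length of a test, in sweeps, is at most $n_0$ plus the sum of $n_l$ over those of its checkpoints $l\ge1$ for which checkpoint $l-1$ fails.

Suppose $r$ shortlisted redraws occur during its first $n_{l-1}$ sweeps. Each empirical mean is a convex combination of at most $1+r$ independent uniforms, plus independent noise. One coefficient is at least $1/(1+r)$, so the density of the mean is at most $1+r$. The means of different arms are independent. Hence checkpoint $l-1$ fails with probability at most $4d^22^{-l}(1+r)$.

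At most $T/(2^lH)+1$ tests have checkpoint $l$. By (7), each redraw falls in the first $n_l$ sweeps of $\widetilde O(1)$ of them. Using (7) again, the expected number of testing rounds is
$$\sum_{l\le l^*}\widetilde O\Big(n_l2^{-l}\Big(\frac T{2^lH}+1+L_i\Big)\Big)=\widetilde O\big(T/H+(L_i+1)H\big).$$

The schedule is independent of $y$, so $\mathbb E\sum_iL_i\le hL=\widetilde O(N\lambda T)$. Sum over the players and use $\lambda T\ge1$. ∎

### A.5 Proof of Theorem 2

We prove a lower bound for each term of $\rho(\lambda)$, and apply it only when that term is the larger one. In each case $\epsilon$ is a small absolute constant times the square of that term. By the hypothesis of the theorem, we may assume that $\epsilon N/\log N$ is as large a constant as we need.

Both bounds use the standard device of two posterior samples. Suppose $\mathcal F$ determines $m_t$, and $\mathcal E,\mathcal E'$ are the same event for two markets that are conditionally i.i.d. given $\mathcal F$. Then
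$$\mathbb P(\mathcal E)^2\le\mathbb E\big[\mathbb P(\mathcal E\mid\mathcal F)^2\big]=\mathbb P(\mathcal E\cap\mathcal E').\tag{8}$$
If $m_t$ is close to a stable matching in both markets, those two stable matchings are close to each other. We show that this is unlikely.

The two markets share $y$ and have player costs $x$ and $x'$. Let $m$ be stable for $x$, let $m'$ be stable for $x'$, and put $X_i'=x'_{i,m'(i)}$. Signs and sources are defined as before. A source can now occur, but only on an edge where $x$ and $x'$ differ. Each player lies on at most one source.

**Lemma 5.** *Consider a weighted count of triples $(m,m',\text{signs})$ with $\operatorname{dist}(m,m')=n$. Suppose that, given the arms' costs on $m\cup m'$, the expected weight of a triple is at most a product of row weights. Suppose these are $O(1)$ for exceptional rows, and otherwise at most*
$$\frac\alpha{\bar V}\ \text{(unchanged)},\qquad\frac\beta{\bar Vv}\ \text{(changed, on no source)},\qquad\frac{\beta\zeta}{\bar Vv}\ \text{(on a source)},$$
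*where $\alpha,\beta\ge1/2$ and $\zeta\ge1/N$. Then the expected total weight is at most*
$$N^{O(1)}\alpha^{N-n}\beta^ne^{2n\sqrt\zeta}\ \sup_\theta\binom Nn\theta^n(1-\theta)^{N-n}.$$
*The supremum is over the values of $\theta=1-v/\bar V$ admitted in the count.*

**Proof.** Fix a triple, and apply (1) to the $N$ minima and the $n$ differences. Its expected weight is at most
$$N^{O(1)}\alpha^{N-n}\beta^n\zeta^{\#\text{sources}}\sup\frac{\theta^n(1-\theta)^{N-n}}{N!\,n!}.$$
On a cycle with $2r$ vertices, exactly half of the sign changes are sources. So the sum of $\zeta^{\#\text{sources}}$ over its sign patterns is at most $2(1+\sqrt\zeta)^{2r}$. The sum of $2^{\text{cycles}}$ over the pairs $(m,m')$ is at most $N!\binom Nn(n+1)!$. Multiplying these bounds proves the lemma. ∎

#### The noise term $\sigma^{1/2}\lambda^{1/4}$

Redraw all means every $\tau=\lceil1/\lambda\rceil$ rounds. This uses at most $L$ changes. Put $\epsilon=\epsilon_0\sigma\sqrt\lambda$ and $\delta=c_0\sqrt\epsilon$, with $\epsilon_0$ and $c_0$ small constants.

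Fix a round $t$ and a power of two $w\in[1,N]$. Let $\mathcal E_w$ be the event that $\mathcal G$ holds and some stable matching with $V\in[w,2w]$ is within distance $\delta N$ of $m_t$.

*The two copies.* Divide $[0,1]$ into equal cells of width $s\in[\epsilon/(8w),\epsilon/(4w)]$. Give the platform $\tau$ samples of every current cost, from which it can simulate its feedback. Their average is sufficient, and its standard deviation is at least $\sigma\sqrt{\lambda/2}\ge s$.

As the cost ranges over one cell, the pointwise minimum of the densities of this average has mass at least $2\,\mathbb P(\mathcal N(0,1)>1/2)>1/2$. So the average can be generated in such a way that, with probability $1/2$, it depends only on the cell.

We may therefore reveal $y$, all cells, and each exact cost independently with probability $1/2$. For two conditionally i.i.d. markets, the pairs $(x_e,x'_e)$ are then independent across edges. The two costs are equal with probability $1/2$. Otherwise they are independent and uniform in a common cell.

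*Row weights.* Both $x_e$ and $x'_e$ are uniform, so $\mathbb P(x_e<X\text{ or }x_e'<X')\ge\max(X,X')$. The bound $e^{-\Psi}$ of (2) thus remains valid. We count pairs with $V,V'\in[w,2w]$, so $w\le\bar V\le4w$.

For a changed player, $X$ and $X'$ are independent uniforms, and (3) allows $\beta=1$. Suppose its $m'$-edge $(i,j)$ is a source. Stability of $m$ forces $X'<X<x_{ij}\le X'+s$. The other kind of source is symmetric. The row weight is then at most $s/\bar V\le\epsilon/(\bar Vv)$, so we take $\zeta=\epsilon$.

For an unchanged player, $|X-X'|\le s$. Its weight is at most $e^{s\bar V}/\bar V$, so $\alpha=e^\epsilon$ is always valid.

If $\theta\le1/4$ we can do better. In a non-exceptional row the reduced sums satisfy $v\ge\frac23\bar V$, and hence
$$\Psi\ge\bar V\,\frac{X+X'}2+\frac{\bar V}6|X-X'|.$$
By convexity and the symmetry of $(X,X')$, the row weight is at most
$$\mathbb E\big[e^{-\bar VX}e^{-\bar V|X-X'|/6}\big].$$
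Given $X$, we have $|X-X'|\ge s/4$ with probability at least $1/4$. Also $s\bar V\ge\epsilon/9$. So $\alpha=1-c_1\epsilon$ is valid for an absolute constant $c_1>0$.

*Conclusion.* Apply Lemma 5 with $n\le2\delta N\le N/8$, separately for $\theta\le1/4$ and $\theta>1/4$. In the second case Hoeffding's inequality bounds the binomial factor by $e^{-N/32}$. By (8),
$$\mathbb P(\mathcal E_w)^2\le N^{O(1)}e^{4c_0\epsilon N}\big(e^{-c_1\epsilon N/2}+e^{\epsilon N-N/32}\big)\le N^{-2}.$$
Sum over $w$ and use Lemma 3(b). In every round, $\operatorname{dist}(m_t,\mathcal S_t)>\delta N$ with probability $1-o(1)$. Hence $D_T\ge c\,\sigma^{1/2}\lambda^{1/4}T$.

#### The exploration term $\lambda^{1/3}$

We may take $\sigma=0$, since the platform can add noise itself. Put
$$\tau=\lfloor\lambda^{-1/3}\rfloor,\qquad\Lambda=e^{64},\qquad\epsilon=\frac{\lambda^{2/3}}{2\Lambda},\qquad\delta=\frac18\sqrt{\frac\epsilon{2\Lambda}}.$$
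Split time into blocks of length $\tau$. Between blocks, redraw each mean independently with probability $\epsilon$. The expected number of changes is at most $L/2$, so it exceeds $L$ with probability at most $e^{-L/6}\le e^{-N^2/6}$. This is negligible, and it suffices to bound the regret under this random schedule.

Fix a block. Reveal the previous costs $x^0$, using a fictitious predecessor for the first block. Let $P$ be the set of redrawn edges and $x$ the current costs. Put $\ell_t=\operatorname{dist}(m_t,\mathcal S_t)$.

Fix a round $t$ of the block. Let $Q$ be the set of edges played earlier in the block, and let $\ell_{<t}$ be the total loss in those rounds. We claim that
$$\mathbb P(\ell_{<t}\le N\text{ and }\ell_t\le\delta N)=o(1).\tag{9}$$

**Step 1: a platform with small loss misses many changes.** We show that, with probability $1-o(1)$, if $\ell_{<t}\le N$ then every stable matching has at least $\epsilon N/8$ edges in $P\setminus Q$.

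Let $w\in[\frac14\log N,N]$ be a power of two, and put $F_w=\{e:y_e\le8w/N\}$. Call an edge *good* if it lies in $F_w$ and $x_e\le16/w$. By Lemma 3(b), a stable matching with $V\in[w,2w]$ has $U\le4N/w$. It therefore has at least $N/2$ good edges.

The set $P$ is independent of $(x,y)$, and $|\mathcal S|\le N^C$. By Chernoff's bound, every such matching has at least $\epsilon N/4$ good edges in $P$, except with probability $N^Ce^{-\epsilon N/16}$.

Next we bound $|Q\cap F_w|$. If $\ell_{<t}\le N$, all but $N$ edges of $Q$ belong to stable matchings. Put $\kappa=10^{-4}$. By Chernoff's bound, with probability $1-O(N^{-2})$:

- at most $16\kappa Nw$ edges of $F_w$ have $x_e\le\kappa$;
- every player has at most $48w$ edges in $F_w$.

A stable edge with $x_e>\kappa$ belongs to a player whose cost in $\underline m$ exceeds $\kappa$. By Lemma 3(b) there are at most $8N/(\kappa\log N)$ such players. Thus
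$$|Q\cap F_w|\le N+16\kappa Nw+o(Nw)\le Nw/512.$$

Reveal the played edges one at a time. A newly played edge is a good edge of $P$ with conditional probability at most $16\epsilon/w$. Among the first $Nw/512$ played edges of $F_w$, the number of such edges is dominated by a binomial with mean at most $\epsilon N/32$. It is at most $\epsilon N/8$, except with probability $e^{-c\epsilon N}$. A union bound over $w$ completes Step 1.

**Step 2: missed changes move the stable matchings far.** Let $\mathcal E$ be the event that $\mathcal G$ holds and some stable matching within distance $\delta N$ of $m_t$ has $V\ge\frac12\log N$ and at least $\epsilon N/8$ edges in $P\setminus Q$.

Obtain $x^\circ$ from $x^0$ by an independent set $P^\circ$ of redraws. Let $x'$ equal $x$ on $Q$ and $x^\circ$ off $Q$. Given everything the platform has seen and its internal randomness, the unplayed edges retain their law given $x^0$. So $x$ and $x'$, with their redraw sets, are conditionally i.i.d., and (8) applies.

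The set $\tilde P=P\cup P^\circ$ has density $\tilde\epsilon\le2\epsilon$. Off $\tilde P$ we have $x=x^\circ$. On $\tilde P$ the two costs are independent uniforms.

On $\mathcal E\cap\mathcal E'$ we obtain matchings $m,m'$ at distance $n\le2\delta N$, with $V,V'\ge\frac12\log N$. *Mark* the edges of $m\cup m'$ that lie in $\tilde P\setminus Q$. Then:

- there are at least $\epsilon N/8$ marks, and all marked edges lie in $\tilde P$;
- $X_i'$ is the $x^\circ$-cost of the edge $(i,m'(i))$ if it is marked, and its $x$-cost otherwise;
- every source is marked;
- for every edge outside $m\cup m'\cup\tilde P$, the point $(x_e,y_e)$ avoids both rectangles of Section A.1.

These conditions do not mention $Q$. Summing over all possible sets of marks therefore removes the dependence on the algorithm, and the rows are again independent.

Give each mark weight $\Lambda$. The bound $e^{-\Psi}$ becomes $e^{-(1-\tilde\epsilon)\Psi}$, which multiplies the weights in (3) by at most $(1-2\epsilon)^{-2}\le e^{5\epsilon}$. Put $\zeta=2\Lambda\epsilon\le1$.

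An unchanged row, summed over whether its edge is marked, has weight at most
$$\frac{e^{5\epsilon}}{\bar V}\Big(1+\zeta\Big(\frac1V+\frac1{V'}\Big)\Big)\le\frac{e^{6\epsilon}}{\bar V}.$$
The last inequality holds for large $N$ because $V,V'\ge\frac12\log N$.

A changed row has two edges that may be marked, so its weight is at most $e^{5\epsilon}(1+\zeta)^2/(\bar Vv)$. On a source one mark is forced, and one factor $1+\zeta$ becomes $\zeta$.

Lemma 5 therefore applies with $\alpha=e^{6\epsilon}$ and $\beta=e^{6\epsilon+2\sqrt\zeta}$. Every configuration being counted has weight at least $\Lambda^{\epsilon N/8}=e^{8\epsilon N}$, and $4n\sqrt\zeta\le\epsilon N$. Markov's inequality gives
$$\mathbb P(\mathcal E)^2\le N^{O(1)}e^{6\epsilon N+\epsilon N-8\epsilon N}=o(1).$$
Together with Step 1 and Lemma 3(b), this proves (9).

**Conclusion.** Consider a full block. If its total loss exceeds $N$ with probability at least $1/4$, its expected loss is at least $N/4$. Otherwise (9) gives $\mathbb P(\ell_t>\delta N)\ge1/2$ in each of its rounds, and its expected loss is at least $\tau\delta N/2$.

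Since $\lambda\ge1/T$, there are at least $T/(2\tau)$ full blocks. Hence
$$D_T\ge\frac T2\min\Big\{\frac1{4\tau},\frac\delta2\Big\}\ge c\,\lambda^{1/3}T.$$
This completes the proof of Theorem 2. ∎
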